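# General Projections for Multiobjective Multiclass SVM: the Pareto-Optimal Set and the Number of Programs Needed to Recover It

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective Support Vector Machines (SVMs) maximize one margin for each ordered pair of classes. Martín-Barragán, Prieto and Liu measured these margins after a particular projection, and obtained all Pareto-optimal solutions from one quadratic program.

We consider every projection that sends an object $x$, for the classes $p,q$, to a matrix $a^{pq}x^T$, and that can separate some training set. We characterize the Pareto-optimal set for hard margins (separable data) and for quadratic soft margins (any data). Each projection has an explicit index $d$. For a fixed projection, linear combinations of the solutions of $O(\varepsilon^{-d/2})$ quadratic programs reach every Pareto-optimal margin vector within a factor $1-\varepsilon$, with a constant independent of the data. In the worst case, no method based on linear combinations of trained normals achieves a smaller order. In particular, an exact description of this kind by boundedly many programs exists only for orthogonal projections.

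For the usual all-together classifier with $m\ge3$ classes and projected margins, the worst-case number is $(\Theta(1)/\varepsilon)^{m(m-2)/2}$ for $\varepsilon<1/2$, with absolute constants. With unprojected margins there is no data-independent bound for any $\varepsilon<1$.

KEYWORDS: Multiclass multiobjective SVM; Pareto-optimal solution; Projection; Lower bound

## 1 Introduction

In supervised classification, different mistakes seldom have the same cost, and the costs are often unknown at training time. A multiobjective SVM deals with this by keeping a separate margin for each kind of mistake. The user then chooses among the Pareto-optimal solutions. This is practical only if those solutions can be obtained without training a new SVM for every choice.

In 2006, Carrizosa and Martín-Barragán [4] showed that for two classes the Pareto-optimal hyperplanes are parallel to the classical SVM hyperplane. For $m$ classes, Tatsumi and coauthors studied the all-together classifier of [2, 15], whose normals have the form $W^p-W^q$. They compute individual solutions by second-order cone programming, see [12].

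In 2014, Martín-Barragán, Prieto and Liu [9] introduced the projected model **PMAT**, developed further in [8]. Their main result [9, Theorems 3.2 and 3.4, Corollaries 3.3 and 3.5] is that all its Pareto-optimal solutions arise by rescaling and shifting the solution of one quadratic program. However, their projection places different pairs of classes in orthogonal spaces, so the pairs share no parameters. The result does not cover normals $W^p-W^q$, class trees, or penalties that link different pairs.

Another line of work treats parameterized problems in general. Exact SVM regularization paths can have exponentially many pieces [6]. Approximate paths in one concave parameter have worst-case size $\Theta(\varepsilon^{-1/2})$ [7], and several parameters are studied in [1]. These lower bounds count pieces or stored solutions. They do not exclude a description like that of [9], in which a few vectors generate a continuum of solutions.

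In this paper, we extend the characterization of [9] to a whole family of projections, and we determine what it costs for each of them.

- We describe the Pareto-optimal set exactly, with at most $d$ parameters and one scale factor for each block of the projection (Theorem 3.3). The theorem of [9] is a case with $d=0$.
- For a fixed projection, $O(\varepsilon^{-d/2})$ quadratic programs recover the whole set within a factor $1-\varepsilon$ (Theorem 3.4). This order is optimal for every projection, even when arbitrary linear combinations of the trained normals are allowed (Theorem 3.5). A converse of the theorem of [9] follows (Corollary 3.6).
- For the all-together classifier with $m\ge3$, we find the dependence on $m$ as well (Theorem 4.2). We also show that without projecting the margins no data-independent bound exists (Theorem 4.3).

The hard-margin results assume separable data. The lower bounds use training sets whose size and dimension grow as needed. They restrict linear recombination and are not bounds on running time.

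The upper bounds adapt the classical approximation of convex bodies by polytopes [3, 5, 11]. The main new ingredients are the identification of $d$ and the training sets that attain it.

The models are defined in Section 2. Section 3 treats general projections, with hard margins in Section 3.1 and soft margins in Section 3.2. Section 4 concerns the all-together classifier with many classes, and Section 5 concludes. Two proofs are deferred to the appendices.

## 2 Multiobjective SVMs with a general projection

Let $G=\{1,\dots,m\}$, $m\ge2$, and let $I_p\subset\mathbb R^l$ be the finite nonempty set of training objects of class $p$. Norms are Euclidean (Frobenius for matrices) unless marked otherwise. Vector inequalities are componentwise.

### 2.1 Codes and margins

A *code* is a family of vectors $a^{pq}=-a^{qp}$, $p\ne q$, spanning a Euclidean space $H\cong\mathbb R^r$, such that
$$\text{for each } p \text{ there is } u_p\in H \text{ with } (a^{pq})^Tu_p>0 \text{ for all } q\neq p. \tag{1}$$
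For the pair $(p,q)$, an object $x$ is projected to $a^{pq}x^T$. Such tensor representations are standard in structured classification [13].

A classifier is a pair $(\Omega,\beta)\in\mathbb R^{r\times l}\times H$. Its normals are $\omega^{pq}=\Omega^Ta^{pq}$ and its intercepts are $b^{pq}=\beta^Ta^{pq}$. Its functional and projected margins are
$$\sigma^{pq}(\Omega,\beta)=\min_{x\in I_p}(a^{pq})^T(\Omega x+\beta),\qquad \varrho^{pq}=\frac{\sigma^{pq}}{\|\Omega\|}.$$
The hard-margin problem is
$$\max_{\Omega,\beta}\ (\varrho^{pq})_{p\ne q}\quad\text{s.t.}\quad \sigma^{pq}>0,\ p\ne q. \tag{2}$$
A training set is *separable* if (2) is feasible. Condition (1) holds exactly when some training set is separable, so it costs no generality.

A feasible solution is Pareto-optimal if no feasible solution is at least as good in every objective and better in one. It is weakly Pareto-optimal if none is better in every objective.

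### 2.2 The index of a code

If $a^{pq'}$ is a positive multiple of $a^{pq}$, the two objectives are proportional, and we keep only one of them. Let $\mathcal A$ be the set of remaining objectives. For $\alpha=(p,q)\in\mathcal A$ we write $p(\alpha)=p$, $a_\alpha=a^{pq}$, and similarly $\omega_\alpha,\sigma_\alpha,\varrho_\alpha$.

Join $\alpha$ and $\gamma$ when $a_\alpha^Ta_\gamma\ne0$, and call the connected components *blocks*. For a block $C$, let $H_C=\operatorname{span}\{a_\alpha:\alpha\in C\}$, $n_C=|C|$ and $r_C=\dim H_C$. The *index* of the code is
$$d=\max_C d_C,\qquad d_C=n_C-r_C-1 .$$

| Model | Code | $d$ |
|---|---|---|
| **PMAT** [9] | $a^{pq}$, $p<q$, orthonormal | $0$ |
| Free normals, squared norm $\sum_{e,e'}Q_{ee'}(\omega^e)^T\omega^{e'}$, $Q\succ0$ | Gram matrix $Q^{-1}$ | order of the largest irreducible block of $Q$, minus $1$ |
| Binary class tree | $\pm e_v$, where node $v$ splits $p$ from $q$ | $m-2$ |
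| All-together, $\omega^{pq}=W^p-W^q$ | $e_p-e_q$ | $m(m-2)$ |

Table 1. Some codes and their indices

Call $\lambda\in\mathbb R^{\mathcal A}$ *balanced* if $\sum_\alpha\lambda_\alpha a_\alpha=0$. We will use three elementary facts.

- **(F1)** For $\alpha=(p,q)$ there is an objective $\bar\alpha$ of class $q$ such that $a_{\bar\alpha}$ is a negative multiple of $a_\alpha$. It lies in the same block. Hence $n_C\ge2r_C$. Also, if $a_\alpha^T\beta\ge0$ for all $\alpha\in C$, then all these numbers are zero.
- **(F2)** Each $\sigma_\alpha$ is superadditive and positively homogeneous, and $\sigma_\alpha(\Omega,\beta+\beta')=\sigma_\alpha(\Omega,\beta)+a_\alpha^T\beta'$.
- **(F3)** The spaces $H_C$ are mutually orthogonal. Let $\Omega_C,\beta_C$ be obtained by projecting $\beta$ and the columns of $\Omega$ onto $H_C$. Then $\|\Omega\|^2=\sum_C\|\Omega_C\|^2$, and for $\alpha\in C$ the margin $\sigma_\alpha$ depends only on $(\Omega_C,\beta_C)$.

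### 2.3 Recovering the Pareto-optimal set

Let $0\le\varepsilon<1$.

- A feasible solution is an *$\varepsilon$-match* of another if each of its objectives is at least $1-\varepsilon$ times that of the other.
- A subspace $S\subseteq\mathbb R^l$ is *$\varepsilon$-sufficient* if every Pareto-optimal solution has an $\varepsilon$-match whose normals all lie in $S$.
- The *width* $w(\varepsilon)$ of a code is the least dimension of an $\varepsilon$-sufficient subspace, in the worst case over all separable training sets of all dimensions.

This is a variant of the Kolmogorov width. Suppose that a method trains $T$ classifiers, possibly adaptively. It then matches every Pareto-optimal solution using linear combinations of their normals and arbitrary intercepts. In the worst case it must have $Tm(m-1)/2\ge w(\varepsilon)$. For **PMAT**, the theorem of [9] achieves $T=1$ with $\varepsilon=0$.

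## 3 Pareto-optimal solutions for a general projection

### 3.1 Hard-margin model

Throughout this subsection the training set is separable. For $t\in\mathbb R^{\mathcal A}$ consider the quadratic program
$$\min_{\Omega,\beta}\ \|\Omega\|^2\quad\text{s.t.}\quad a_\alpha^T(\Omega x+\beta)\ge t_\alpha,\ \ x\in I_{p(\alpha)},\ \alpha\in\mathcal A. \tag{Q$(t)$}$$
It is feasible by scaling. The feasible matrices form a polyhedron, so the optimal matrix $\Omega(t)$ is unique.

By (F3), Q$(t)$ splits into one program Q$_C(t_C)$ for each block. Let $N_C(t_C)$ be the optimal norm in that program. The function $N_C$ is sublinear and nondecreasing, and $N_C(e_\alpha)>0$ by (F1).

The first lemma follows the argument of [9].

**Lemma 3.1.** *For a feasible solution $(\Omega,\beta)$ of (2), the following are equivalent: (a) it is Pareto-optimal; (b) it is weakly Pareto-optimal; (c) it solves Q$(\sigma(\Omega,\beta))$. Moreover, for $t>0$ every solution of Q$(t)$ is Pareto-optimal.*

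*Proof.* Write $\sigma=\sigma(\Omega,\beta)$. Clearly (a) implies (b). If (c) fails, a solution of Q$(\sigma)$ has a smaller norm and no smaller functional margin, so (b) fails.

Assume (c), and let $(\Omega',\beta')$ be at least as good in every objective. Scale it so that $\|\Omega'\|=\|\Omega\|$. Then it solves Q$(\sigma)$, so $\Omega'=\Omega$ and $a_\alpha^T(\beta'-\beta)\ge0$ for all $\alpha$. By (F1) the two solutions have the same margins. This proves (a).

Finally, a solution of Q$(t)$ has $\sigma\ge t$, and so it satisfies (c). □

In particular, every feasible solution has a Pareto-optimal $0$-match. An $\varepsilon$-sufficient subspace therefore provides an $\varepsilon$-match of every feasible solution.

Next we use the intercepts to remove $r_C$ parameters from each block. A *frame* of $C$ is a set $J\subseteq C$ with $|J|=d_C+1$. For $s\in\mathbb R^J$ put
$$\phi(s)=\sum_{\alpha\in J}\frac{s_\alpha}{N_C(e_\alpha)}e_\alpha\in\mathbb R^C,\qquad f(s)=N_C(\phi(s)).$$
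Then $f(e_\alpha)=1$, and $f(s)\ge\|s\|_\infty$ for $s\ge0$.

**Lemma 3.2.** *For every $t\in\mathbb R^C$, $t\ge0$, there are a frame $J$, a vector $s\in\mathbb R^J_+$ and $\beta'\in H_C$ such that $t_\alpha=\phi_\alpha(s)+a_\alpha^T\beta'$ for all $\alpha\in C$. The programs Q$_C(t)$ and Q$_C(\phi(s))$ have the same optimal matrix.*

*Proof.* The polyhedron $\{\beta\in H_C:a_\alpha^T\beta\le t_\alpha,\ \alpha\in C\}$ contains $0$ and is bounded by (F1). At a vertex $\beta'$, at least $r_C$ constraints are active. So the nonnegative vector $(t_\alpha-a_\alpha^T\beta')_\alpha$ is supported on a frame. The last claim follows from (F2). □

For a frame $J$ and $y\in\mathbb R^J_+$, consider the following quadratic program in the variables of the block:
$$\min_{\Omega,\beta,\ s\ge0}\ \|\Omega\|^2+\|y-s\|^2\quad\text{s.t.}\quad a_\alpha^T(\Omega x+\beta)\ge\phi_\alpha(s),\ \ x\in I_{p(\alpha)},\ \alpha\in C. \tag{3}$$
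Let $(\Omega_{J,y},\beta_{J,y},s_y)$ be a solution. The pair $(\Omega_{J,y},s_y)$ is unique and positively homogeneous in $y$, and $(\Omega_{J,y},\beta_{J,y})$ solves Q$_C(\phi(s_y))$.

Let $F=f^2/2$ on $\mathbb R^J_+$ and $F=+\infty$ elsewhere. Then $s_y$ is characterized by
$$y-s_y\in\partial F(s_y). \tag{4}$$
Parameterizing by the sum of a point and a subgradient goes back to Minty [10], and it also underlies the nets of [3]. Let $Y_J=\{y\in[0,1]^J:\|y\|_\infty=1\}$, a set of dimension $d_C$.

**Theorem 3.3.** *A feasible solution $(\Omega,\beta)$ of (2) is Pareto-optimal if and only if, for every block $C$, the matrix $\Omega_C$ is a positive multiple of $\Omega_{J,y}$ for some frame $J$ of $C$ and some $y\in Y_J$.*

*Proof.* Let $(\Omega,\beta)$ be Pareto-optimal. By Lemmas 3.1 and 3.2, $\Omega_C$ is the optimal matrix of Q$_C(\phi(s))$ for some frame and some $s\ge0$. Feasibility and (F1) give $\Omega_C\ne0$, so $s\ne0$.

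The function $f^2/2$ is finite, convex and nondecreasing on $\mathbb R^J$. Hence it has a subgradient $\lambda\ge0$ at $s$, and $\lambda\in\partial F(s)$. By (4), $\Omega_C=\Omega_{J,s+\lambda}$. It remains to rescale $s+\lambda$ into $Y_J$.

Conversely, let $\Omega_C$ have the stated form. With a suitable intercept it solves some Q$_C(t)$, and therefore also the program whose right-hand side is its own vector of functional margins. By (F2), the latter property is unaffected by a change of intercept. Thus $(\Omega,\beta)$ satisfies Lemma 3.1(c). □

A grid in $Y_J$ that does not depend on the data is enough for approximation.

**Theorem 3.4.** *Let $0<\varepsilon<1$ and $K=\max\{1,\lceil\sqrt{d/(2\varepsilon)}\,\rceil\}$. Compute the numbers $N_C(e_\alpha)$, and solve (3) for all frames $J$ and all $y\in Y_J\cap K^{-1}\mathbb Z^J$. This takes at most*
$$T=\sum_C\Big[n_C+\binom{n_C}{r_C}(d_C+1)(K+1)^{d_C}\Big]$$
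*quadratic programs. For any $t>0$, linear programs that do not access the training set then give a classifier $(\hat\Omega,\hat\beta)$, with $\hat\Omega$ a nonnegative combination of the stored matrices, such that*
$$\sigma(\hat\Omega,\hat\beta)\ge t,\qquad\|\hat\Omega\|^2\le\frac{\|\Omega(t)\|^2}{1-\varepsilon},\qquad\|\hat\Omega-\Omega(t)\|^2\le\frac{\varepsilon}{1-\varepsilon}\|\Omega(t)\|^2. \tag{5}$$
*Consequently $w(\varepsilon)\le rT=O(\varepsilon^{-d/2})$, with a constant depending only on $m$.*

*Proof.* Fix a block, and apply Lemma 3.2 to $t_C$ to get $J,s,\beta'$. With $y$ ranging over the grid, consider
$$\min_{\mu\ge0}\ \sum_y\mu_yf(s_y)\quad\text{s.t.}\quad\sum_y\mu_ys_y\ge s. \tag{6}$$
Here $f(s_y)=\|\Omega_{J,y}\|$ is known. The dual maximizes $\lambda^Ts$ over $\lambda\ge0$, subject to $\lambda^Ts_y\le f(s_y)$ for all grid points $y$.

For $0\ne\lambda\ge0$ let $g=\max\{\lambda^Ts':s'\ge0,\ f(s')\le1\}$. We claim that some grid point satisfies
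$$f(s_y)>0,\qquad\lambda^Ts_y\ge\sqrt{1-\varepsilon}\;g\,f(s_y). \tag{7}$$
The maximum of $\lambda^Ts'-F(s')$ is $g^2/2$, and it is attained at some $s^*$ with $f(s^*)=g$. Scale $\lambda$ and $s^*$ together so that $y^*=s^*+\lambda\in Y_J$. Since $\|s^*\|_\infty\le g$ and $\|\lambda\|_\infty\le g$, we have $g\ge1/2$.

Round $y^*$ to a grid point $y$ with $\|y-y^*\|^2\le d/(4K^2)\le\varepsilon/2$, and put $\lambda_y=y-s_y$. By (4),
$$\frac{g^2}2-\big(\lambda^Ts_y-F(s_y)\big)\le(\lambda-\lambda_y)^T(s^*-s_y)\le\frac{\|y^*-y\|^2}4\le\frac\varepsilon8\le\frac{\varepsilon g^2}2 .$$
So $\lambda^Ts_y\ge\frac12f(s_y)^2+\frac12(1-\varepsilon)g^2$. This forces $s_y\ne0$, and (7) follows from the arithmetic–geometric mean inequality.

By (7), every nonzero dual feasible $\lambda$ has $g\le(1-\varepsilon)^{-1/2}$. By linear programming duality, (6) has a solution $\mu$ of value at most $f(s)/\sqrt{1-\varepsilon}$. Set
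$$\hat\Omega_C=\sum_y\mu_y\Omega_{J,y},\qquad\hat\beta_C=\beta'+\sum_y\mu_y\beta_{J,y},$$
and add over the blocks. Since $f(s)=N_C(t_C)$, (F2) and (F3) give the first two inequalities in (5).

The matrix $\Omega(t)$ is the point of least norm in a convex set containing $\hat\Omega$. So $\|\hat\Omega-\Omega(t)\|^2\le\|\hat\Omega\|^2-\|\Omega(t)\|^2$, which gives the third inequality.

To match a Pareto-optimal solution, take $t$ equal to its functional margins. The rows of the stored matrices span an $\varepsilon$-sufficient subspace. □

The exponent cannot be improved for any code.

**Theorem 3.5.** *For every code with $d\ge1$ there is $\kappa>0$ such that $w(\varepsilon)\ge\kappa\,\varepsilon^{-d/2}$ for all $0<\varepsilon<1$.*

Appendix 1 contains the proof.

**Corollary 3.6.** *Every code has $w(\varepsilon)=\Theta(\varepsilon^{-d/2})$. The following are equivalent: (a) the vectors $a^{pq}$, $p<q$, are pairwise orthogonal; (b) $d=0$; (c) $w(0)<\infty$. In that case the Pareto-optimal solutions are*
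$$\omega^{pq}=\frac{t^{pq}+t^{qp}}2\,\omega_1^{pq},\qquad b^{pq}=\frac{t^{pq}-t^{qp}}2+\frac{t^{pq}+t^{qp}}2\,b_1^{pq},\qquad t>0, \tag{8}$$
*where $(\omega_1,b_1)$ solves Q$(\mathbf 1)$.*

*Proof.* The order of $w$, and the implication from (c) to (b), follow from Theorems 3.4 and 3.5 and from $w(0)\ge w(\varepsilon)\ge1$.

If $d=0$, then $n_C\ge2r_C$ forces $r_C=1$ and $n_C=2$. So each block consists of two opposite rays, and each ray is used by a single class. Thus each block comes from exactly one pair of classes, which gives (a).

Under (a), the blocks are the sets $\{(p,q),(q,p)\}$. The map (8) is a bijection from the feasible set of Q$_C(\mathbf 1)$ to that of Q$_C(t_C)$, and it multiplies the norm by a constant. Lemma 3.1 now gives (8), and hence (c). □

For an orthonormal code, the substitution $t^{pq}=\mu/\theta^{pq}$ turns (8) into [9, Theorem 3.2 and Corollary 3.3].

### 3.2 Soft-margin model

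Now let the training set be arbitrary. Following [9], fix weights $c_\alpha>0$ and introduce slacks $\xi_{\alpha x}\ge0$. Write $c\xi=(c_\alpha\xi_{\alpha x})$, and put
$$\bar\sigma_\alpha=\min_{x\in I_{p(\alpha)}}\big[a_\alpha^T(\Omega x+\beta)+\xi_{\alpha x}\big],\qquad\bar\varrho_\alpha=\frac{\bar\sigma_\alpha}{\|(\Omega,c\xi)\|}.$$
We maximize all $\bar\varrho_\alpha$ subject to $\bar\sigma>0$. For an orthonormal code this is **SPMAT** of [9]. Let $\bar w(\varepsilon)$ be the corresponding width, taken over all training sets.

**Theorem 3.7.** *Lemmas 3.1 and 3.2 and Theorems 3.3 and 3.4 hold for the soft-margin model on every training set, with $(\Omega,c\xi)$ and $\bar\sigma$ in place of $\Omega$ and $\sigma$. If $d=0$, then (8) holds, with the slacks rescaled like the normals. If $d\ge1$, then $\bar w(\varepsilon)=\Theta(\varepsilon^{-d/2})$ as $\varepsilon\to0$, with constants independent of the weights.*

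*Proof.* The variable $(\Omega,c\xi)$ ranges over a polyhedral cone that splits orthogonally by blocks. The functions $\bar\sigma_\alpha$ satisfy (F2), and they equal $a_\alpha^T\beta$ when this variable is zero. All the programs are feasible. The proofs of the listed results and of (8) use nothing else about the model.

For the lower bound, Appendix 1 gives a training set $I$ and finitely many hard-margin classifiers $(\Omega_j,\beta_j)$. Any subspace providing $2\varepsilon$-matches of all of them has dimension at least $\kappa(2\varepsilon)^{-d/2}$. Normalize $\|\Omega_j\|=1$, and multiply all objects by $L$. On the new set, $(\Omega_j,L\beta_j)$ with zero slacks has objectives $L\varrho_\alpha(\Omega_j,\beta_j)$.

Take a soft $\varepsilon$-match of it with $\|(\hat\Omega,c\hat\xi)\|=1$. Its slacks are at most $1/\min_\gamma c_\gamma$. So on $I$,
$$\sigma_\alpha(\hat\Omega,\hat\beta/L)\ge(1-\varepsilon)\varrho_\alpha(\Omega_j,\beta_j)-\frac1{L\min_\gamma c_\gamma}\ge(1-2\varepsilon)\varrho_\alpha(\Omega_j,\beta_j)$$
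for all $\alpha$ and $j$, once $L$ is large. Since $\|\hat\Omega\|\le1$, this is a hard-margin $2\varepsilon$-match with the same normals. □

## 4 The all-together classifier with many classes

In this section $m\ge3$, $H=\{u\in\mathbb R^m:\sum_pu_p=0\}$ and $a^{pq}=e_p-e_q$. There is one block, with
$$n=m(m-1),\qquad r=m-1,\qquad d=m(m-2).$$
Note that $n\le2d$ and $r\le2^{d/2}$. Since $\sum_{p<q}\|\omega^{pq}\|^2=m\|\Omega\|^2$, problem (2) is, up to a constant factor, **PMAT** restricted to $\omega^{pq}=W^p-W^q$ and $b^{pq}=B^p-B^q$.

The constant in Theorem 3.5 depends on the code. To control it here, we show that a training set can force every feasible classifier to be close to a prescribed cone.

**Lemma 4.1.** *Let $\Omega_1,\dots,\Omega_M:\mathbb R^l\to H$ be linear maps such that $x\mapsto(\Omega_1x,\dots,\Omega_Mx)$ is an isomorphism onto $H^M$. Let $t_1,\dots,t_M\in\mathbb R^{\mathcal A}$ be positive. There are training sets $I^L$, $L=1,2,\dots$, with the following properties.*

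*(1) On each of them, $\sigma(\Omega_j,0)=t_j$ for all $j$.*

*(2) Suppose that, for infinitely many $L$, a classifier $(\Omega^L,\beta^L)$ has $\|\Omega^L\|=1$ and $\sigma\ge0$ on $I^L$. Then a subsequence converges to some $(\sum_iy_i\Omega_i,\beta)$ with $0\ne y\ge0$, and along it*
$$\limsup\ \sigma^{pq}(\Omega^L,\beta^L)\le\sum_iy_it_i^{pq}+\beta_p-\beta_q .$$

Appendix 2 contains the proof.

**Theorem 4.2.** *There is an absolute constant $\Gamma$ such that, for all $m\ge3$ and $0<\varepsilon<1/2$, the all-together code satisfies*
$$\Big(\frac1{2000\,\varepsilon}\Big)^{m(m-2)/2}\le w(\varepsilon)\le\Big(\frac\Gamma\varepsilon\Big)^{m(m-2)/2}.$$
*The upper bound is attained by the solutions of at most that many programs Q$(t)$. The same holds for $\bar w$, with $4000$ in place of $2000$.*

*Proof. Upper bound.* We use the theorem of [11]. For a convex body $B\subset\mathbb R^D$ with centre of mass $0$ and for $0<\varepsilon<1/2$, there is a polytope $P$ with at most $e^{O(D)}\varepsilon^{-(D-1)/2}$ vertices such that $(1-\varepsilon)B\subseteq P\subseteq B$.

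For each frame $J$, apply this to the unit ball of the norm $s\mapsto f(|s|)$, where $D=d+1$ and $|s|$ is taken componentwise. Solve Q$(\phi(|v|))$ for each vertex $v$. If $s\ge0$ and $f(s)=1$, then $(1-\varepsilon)s$ is bounded above by a convex combination of the vectors $|v|$. The same combination of the solutions has norm at most $1$ and functional margins at least $(1-\varepsilon)\phi(s)$.

By Lemmas 3.1 and 3.2, scaling and shifting the intercepts gives an $\varepsilon$-match of each Pareto-optimal solution. There are at most $2^n\le4^d$ frames, and each solution adds at most $r$ dimensions. This proves the upper bound, for soft margins too.

*Lower bound.* The following argument is valid for all $0<\varepsilon<1$. We first choose the vectors $t_j$.

The vector $\mathbf 1$ is balanced, and the balanced vectors orthogonal to it form a space $Z$ of dimension $d$. By Vaaler's theorem [14], every section of $[-\frac12,\frac12]^n$ by a $d$-dimensional linear subspace has $d$-volume at least $1$. Take a maximal set $v_1,\dots,v_M$ in $Z\cap[-\frac12,\frac12]^n$ with mutual distances at least $5\sqrt{n\varepsilon}$. A $d$-ball of that radius has volume at most $(50\pi en\varepsilon/d)^{d/2}\le(1000\varepsilon)^{d/2}$. Hence $M\ge(1000\varepsilon)^{-d/2}$.

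Let $t_j=(\mathbf 1+v_j)/\|\mathbf 1+v_j\|$. These vectors are positive and balanced. Let $\vartheta$ be the angle between $t_i$ and $t_j$, $i\ne j$. Computing the area of the triangle $0,\mathbf 1+v_i,\mathbf 1+v_j$ in two ways gives $\frac{5n}4\sin\vartheta\ge\sqrt n\,\|v_i-v_j\|$. So $\|t_i-t_j\|\ge\sin\vartheta\ge4\sqrt\varepsilon$, that is,
$$t_i^Tt_j\le1-8\varepsilon\qquad(i\ne j).$$

Let $l=rM$. By perturbing $M$ copies of one map and normalizing, we obtain maps $\Omega_j$ as in Lemma 4.1 with $\|\Omega_j\|=1$ and $\langle\Omega_i,\Omega_j\rangle\ge1-\varepsilon$.

Consider a limit, as in Lemma 4.1(2), of normalized $\varepsilon$-matches of $(\Omega_j,0)$. Put $Y=\sum_iy_i>0$. The limit has norm $1$, so its inner product with $\Omega_1$ shows that $(1-\varepsilon)Y\le1$. Take the inner product of the margin inequalities with the balanced unit vector $t_j$. The intercepts cancel, and we get
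$$(1-2\varepsilon)Y\le1-\varepsilon\le\sum_iy_i\,t_i^Tt_j\le Y-8\varepsilon\sum_{i\ne j}y_i .$$
Therefore
$$\sum_{i\ne j}y_i\le Y/4. \tag{9}$$

Suppose that, for infinitely many $L$, a subspace of dimension less than $M/r$ provides matches of all $M$ classifiers. The $M$ normalized matching matrices are then linearly dependent, and so are their limits along a common subsequence. But the $\Omega_i$ are linearly independent, and by (9) the coefficient matrix of the limits is strictly diagonally dominant. This is a contradiction.

Hence $w(\varepsilon)\ge M/r\ge(2000\varepsilon)^{-d/2}$. Only finitely many classifiers had to be matched, so the scaling argument of Theorem 3.7 gives the bound for $\bar w$. □

Thus, for each fixed $\varepsilon<1/4000$, the worst-case number of programs grows as $2^{\Theta(m^2)}$, for hard and for soft margins.

Finally, consider the unprojected margins $\rho^{pq}=\sigma^{pq}/\|\omega^{pq}\|$. Maximizing them subject to $\sigma>0$ is the model **HMAT** of [9]. Matches and sufficient subspaces are defined as before, using $\rho$.

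**Theorem 4.3.** *For every $m\ge3$, every $0\le\varepsilon<1$ and every integer $D\ge1$, there is a separable training set on which **HMAT** has no $\varepsilon$-sufficient subspace of dimension at most $D$.*

*Proof.* Take $M>rD$, $l=rM$ and $R=32/(1-\varepsilon)$. Let $u^j\in H$ have consecutive differences $u^j_1-u^j_2=R^{-j}$, $u^j_2-u^j_3=R^j$, and $u^j_p-u^j_{p+1}=1$ for $p\ge3$.

Perturb the maps $u^je_1^T$ to obtain maps $\Omega_j$ as in Lemma 4.1. Keep the perturbation so small that, for $p<q$, the normal $\omega_j^{pq}$ has first coordinate at least $\frac12(u^j_p-u^j_q)$ and norm at most $2(u^j_p-u^j_q)$. Apply the lemma with all $t_j=\mathbf 1$. Then $(\Omega_j,0)$ has
$$\rho^{12},\rho^{21}\ge R^j/2,\qquad\rho^{23},\rho^{32}\ge R^{-j}/2 .$$

No matrix $\sum_iy_i\Omega_i$ with $0\ne y\ge0$ has a zero normal. So by Lemma 4.1(2), for large $L$, no member of the compact set $\{\|\Omega\|=1,\ \sigma\ge0\}$ has one, and $\rho$ is continuous there. Maximizing $\sum\rho^{pq}$ on this set subject to $\rho\ge\rho(\Omega_j,0)$ gives a Pareto-optimal $0$-match of $(\Omega_j,0)$. Hence an $\varepsilon$-sufficient subspace provides an $\varepsilon$-match of each $(\Omega_j,0)$.

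Take a limit of normalized matches of $(\Omega_j,0)$, and put $Y=\sum_iy_i$. Adding the inequalities for $(1,2)$ and $(2,1)$ gives
$$2Y\ge(1-\varepsilon)R^j\Big\|\sum_iy_i\omega_i^{12}\Big\|\ge\frac{1-\varepsilon}2\sum_iy_iR^{j-i}.$$
The pairs $(2,3)$ and $(3,2)$ give the same bound with $R^{i-j}$. Adding the two bounds yields $R\sum_{i\ne j}y_i\le8Y/(1-\varepsilon)$, which is (9).

As in Theorem 4.2, for large $L$ every $\varepsilon$-sufficient subspace has dimension at least $M/r>D$. □

## 5 Conclusion

The single-program description of [9] is the case $d=0$ of a characterization that holds for every code. For a fixed code, recovering the Pareto-optimal set by linear recombination takes $\Theta(\varepsilon^{-d/2})$ programs in the worst case, for hard and for quadratic soft margins. Orthogonality is exactly what makes a bounded exact description possible. For the all-together classifier, projecting the margins is what makes the number independent of the data.

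These are worst-case results, and we have not studied how many programs are needed on real data sets. The best bounds when the dimension $l$ or the number of objects is also restricted remain open.

## Appendix 1

### Proof of Theorem 3.5

We first find a configuration in which each objective has its own support object. We then make the direction of one normal determine $d$ free multipliers. Finally, we attach a new coordinate to each point of a net of multipliers.

**Step 1.** We construct a balanced $\lambda^0>0$, points $x^0_\alpha\in\mathbb R^m$ and $\beta^0\in H$ such that $\Omega^0=\sum_\alpha\lambda^0_\alpha a_\alpha(x^0_\alpha)^T$ satisfies
$$a_\alpha^T(\Omega^0x^0_\alpha+\beta^0)>0,\qquad a_\alpha^T\Omega^0(x^0_\gamma-x^0_\alpha)>0 \tag{10}$$
for all $\alpha$ and all $\gamma\ne\alpha$ of the same class.

Let $U$ be the open set of pairs $(\Omega,\beta)\in\mathbb R^{r\times m}\times H$ for which all the numbers $g_\alpha=a_\alpha^T(\Omega e_{p(\alpha)}+\beta)$ are positive. It is nonempty by (1). By (F1), on $U$ all normals are nonzero and $\|\beta\|=O(\|\Omega\|)$. Hence $\sum_\alpha\log g_\alpha-\frac12\|\Omega\|^2$ has compact superlevel sets and attains its maximum on $U$.

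Let $\beta^0$ be the intercept of a maximizer. By stationarity, $\lambda=(1/g_\alpha)_\alpha$ is balanced, and the maximizing matrix is
$$\Omega^*(\lambda)=\sum_\alpha\lambda_\alpha a_\alpha e_{p(\alpha)}^T .$$
So the balanced $\lambda>0$ with $(\Omega^*(\lambda),\beta^0)\in U$ form a nonempty open subset of the space of balanced vectors.

Let $\alpha=(p,q)$ and $\gamma=(p,q')$ be distinct objectives. By (1) and the definition of $\mathcal A$, the vectors $a_\alpha,a_\gamma$ are linearly independent. Consider the minor of $\Omega^*(\lambda)^Ta_\alpha$ and $\Omega^*(\lambda)^Ta_\gamma$ in the coordinates $q,q'$. It is a polynomial in $\lambda$.

Evaluate it at the balanced vector supported on $\{\alpha,\bar\alpha,\gamma,\bar\gamma\}$ with $\lambda_\alpha=\lambda_\gamma=1$. Columns $q$ and $q'$ of $\Omega^*(\lambda)$ are then $-a_\alpha$ and $-a_\gamma$, so the minor is a nonzero Gram determinant. We can therefore choose $\lambda^0$ in the open set above so that none of these minors vanishes.

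Let $u_\alpha$ be the unit vector along $\Omega^*(\lambda^0)^Ta_\alpha$. These unit vectors are distinct within each class. Put $x^0_\alpha=e_{p(\alpha)}-\eta u_\alpha$. As $\eta\downarrow0$, we have $\Omega^0\to\Omega^*(\lambda^0)$ and
$$\eta^{-1}a_\alpha^T\Omega^0(x^0_\gamma-x^0_\alpha)\to\|\Omega^*(\lambda^0)^Ta_\alpha\|\,(1-u_\alpha^Tu_\gamma)>0 .$$
So for small $\eta$, (10) holds and all normals of $\Omega^0$ are nonzero.

**Step 2.** Fix a block $C$ with $d_C=d$ and an objective $o\in C$. The balanced vectors that agree with $\lambda^0$ at $o$ and outside $C$ form an affine space. Its dimension is $n_C-r_C-1=d$, because by (F1) the condition at $o$ is not redundant. Let $\Lambda$ be a small closed $d$-cube in this space, centred at $\lambda^0$ and consisting of positive vectors.

For each $\gamma\in C$, fix a shortest path $o=\gamma_0,\dots,\gamma_s=\gamma$ in the block, and add two coordinates $(\gamma,1),(\gamma,2)$ to $\mathbb R^m$. For $\alpha\in\mathcal A$ define a diagonal matrix $D_\alpha$ whose first $m$ entries are $1$ and whose entry at $(\gamma,i)$ is
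$$\begin{cases}i&\text{if }\alpha=\gamma,\\1&\text{if }\alpha\in\{\gamma_0,\dots,\gamma_{s-1}\},\\0&\text{otherwise.}\end{cases}$$
Note that $D_o$ is positive definite.

Let $\tau>0$. Extend $x^0_\alpha$ to a point $\tilde x_\alpha$ whose coordinate $(\gamma,i)$ is $\tau$ if $\gamma=\alpha$ and $0$ otherwise. Define the ellipsoids
$$E_\alpha=\{\tilde x_\alpha+\tau D_\alpha^{1/2}v:\|v\|\le1\}.$$
For $\lambda\in\Lambda$, let $\Omega_\lambda$ be the point of least norm in the compact convex set $\{\sum_\alpha\lambda_\alpha a_\alpha x_\alpha^T:x_\alpha\in E_\alpha\}$. It is continuous in $\lambda$. By the optimality condition,
$$\Omega_\lambda=\sum_\alpha\lambda_\alpha a_\alpha x_\alpha(\lambda)^T, \tag{11}$$
where $x_\alpha(\lambda)$ minimizes $\omega_\alpha(\lambda)^Tx$ over $E_\alpha$, and $\omega_\alpha(\lambda)=\Omega_\lambda^Ta_\alpha$.

As $\tau$ and $\Lambda$ shrink, $\Omega_\lambda$ tends uniformly to $(\Omega^0,0)$. Fix them so small that no $\omega_\alpha(\lambda)$ vanishes on the first $m$ coordinates and that, for some $\kappa_0>0$,
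$$a_\alpha^T(\Omega_\lambda x+\beta^0)\ge\kappa_0,\qquad a_\alpha^T\Omega_\lambda(x'-x)\ge\kappa_0 \tag{12}$$
for all $\lambda\in\Lambda$, $x\in E_\alpha$ and $x'\in E_\gamma$, with $\alpha,\gamma$ as in (10). Then $h_\alpha=\|D_\alpha^{1/2}\omega_\alpha\|$ is positive, and
$$x_\alpha(\lambda)=\tilde x_\alpha-\tau D_\alpha\omega_\alpha/h_\alpha .$$

We claim that $\lambda$ is a Lipschitz function of the unit vector $u(\lambda)=D_o^{1/2}\omega_o/h_o$. Put
$$\mu_\alpha=\frac{\tau\lambda_\alpha}{h_\alpha}>0,\qquad P_\gamma=\mathrm{Id}+\sum_{j<s}\mu_{\gamma_j}a_{\gamma_j}a_{\gamma_j}^T .$$
By (11), column $(\gamma,i)$ of $\Omega_\lambda$ is the solution $z$ of $(P_\gamma+i\mu_\gamma a_\gamma a_\gamma^T)z=\tau\lambda_\gamma a_\gamma$. Hence
$$(\omega_o)_{(\gamma,i)}=\frac{\tau\lambda_\gamma A_\gamma}{1+i\mu_\gamma B_\gamma},\qquad A_\gamma=a_o^TP_\gamma^{-1}a_\gamma,\quad B_\gamma=a_\gamma^TP_\gamma^{-1}a_\gamma>0. \tag{13}$$

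We check that $A_\gamma\ne0$. This is clear for $s=0$. For $s\ge1$, let $z=P_\gamma^{-1}a_\gamma$ and $\zeta_j=a_{\gamma_j}^Tz$, so that $A_\gamma=\zeta_0$ and
$$z+\sum_{j<s}\mu_{\gamma_j}\zeta_ja_{\gamma_j}=a_{\gamma_s}.$$
On a shortest path, consecutive vectors are not orthogonal and all other pairs are. Suppose that $\zeta_0=\dots=\zeta_j=0$ with $j\le s-2$. Taking the inner product with $a_{\gamma_j}$ gives $\zeta_{j+1}=0$. So $\zeta_0=0$ would imply $\zeta_0=\dots=\zeta_{s-1}=0$ and $z=a_{\gamma_s}$. Then $\zeta_{s-1}=a_{\gamma_{s-1}}^Ta_{\gamma_s}\ne0$, a contradiction.

Now $u(\lambda)$ determines $\omega_o/h_o$. By (13), the ratio of the coordinates $(\gamma,1)$ and $(\gamma,2)$ is $(1+2\mu_\gamma B_\gamma)/(1+\mu_\gamma B_\gamma)\in(1,2)$, and it determines $\mu_\gamma B_\gamma$. The matrix $P_\gamma$ involves only objectives closer to $o$ than $\gamma$. By induction on this distance we recover $P_\gamma,A_\gamma,B_\gamma,\mu_\gamma$, and then $\lambda_\gamma/h_o$. Since $\lambda_o=\lambda_o^0$, we recover $\lambda$.

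This recovery is a composition of rational maps whose denominators do not vanish on the compact set $u(\Lambda)$. It is therefore Lipschitz on that set, as claimed. Consequently, for some $\kappa_1>0$ and all $\lambda,\lambda'\in\Lambda$,
$$\omega_o(\lambda)^T\big(x_o(\lambda')-x_o(\lambda)\big)=\frac{\tau h_o(\lambda)}2\|u(\lambda)-u(\lambda')\|^2\ge\kappa_1\|\lambda-\lambda'\|^2. \tag{14}$$

**Step 3.** Everything so far depends only on the code. Let $\chi=\lambda^0_o\|a_o\|^2$, and let $\delta>0$ be small. A grid in $\Lambda$ gives $M\ge\kappa_2\delta^{-d}$ points $\lambda^1,\dots,\lambda^M$ with $\kappa_1\|\lambda^i-\lambda^j\|^2\ge\chi\delta^2$ for $i\ne j$. Here $\kappa_2>0$ does not depend on $\delta$.

Add $M$ further coordinates, with unit vectors $v_1,\dots,v_M$, and set
$$x_{o,j}=x_o(\lambda^j)+\delta v_j,\qquad x_{\alpha,j}=x_\alpha(\lambda^j)\quad(\alpha\ne o).$$
The training set is $I_p=\{x_{\alpha,j}:p(\alpha)=p,\ 1\le j\le M\}$. Define
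$$\Omega_j=\sum_\alpha\lambda^j_\alpha a_\alpha x_{\alpha,j}^T=\Omega_{\lambda^j}+\delta\lambda^0_oa_ov_j^T .$$

The number $a_\alpha^T\Omega_jx_{\gamma,i}$ equals $a_\alpha^T\Omega_{\lambda^j}x_\gamma(\lambda^i)$, except for an extra term $\delta^2\lambda_o^0a_\alpha^Ta_o$ when $(\gamma,i)=(o,j)$. It follows that, for small $\delta$, the object $x_{\alpha,j}$ minimizes $a_\alpha^T\Omega_jx$ over $I_{p(\alpha)}$. To see this, compare it with $x_{\gamma,i}$:

- if $\gamma\ne\alpha$, use (12);
- if $\gamma=\alpha\ne o$, use the definition of $x_\alpha(\lambda^j)$;
- if $\gamma=\alpha=o$, use (14) and the spacing of the grid.

By (12), $(\Omega_j,\beta^0)$ is also feasible for small $\delta$. Since $\lambda^j$ is positive and balanced, every classifier satisfies
$$\sum_\alpha\lambda^j_\alpha\sigma_\alpha(\Omega,\beta)\le\sum_\alpha\lambda^j_\alpha a_\alpha^T(\Omega x_{\alpha,j}+\beta)=\langle\Omega,\Omega_j\rangle ,$$
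with equality for $(\Omega_j,\beta^0)$. So an $\varepsilon$-match of $(\Omega_j,\beta^0)$, scaled to $\|\hat\Omega\|=\|\Omega_j\|$, has $\langle\hat\Omega,\Omega_j\rangle\ge(1-\varepsilon)\|\Omega_j\|^2$. Hence
$$\|\hat\Omega-\Omega_j\|\le\sqrt{2\varepsilon}\,\|\Omega_j\|\le\kappa_3\sqrt\varepsilon ,$$
where $\kappa_3$ does not depend on $j$ or on $\delta\le1$.

For small $\varepsilon$, take $\delta=2\kappa_3\|a_o\|\sqrt\varepsilon/\chi$. Let $S$ contain the normals of $\varepsilon$-matches of all $M$ classifiers, and let $S'$ be its projection onto the last $M$ coordinates. The normal $\Omega_j^Ta_o$ projects to $\chi\delta v_j$. So each $v_j$ is within distance $1/2$ of $S'$. If $\Pi$ is the orthogonal projector onto $S'$, then
$$\dim S\ge\dim S'=\sum_j\|\Pi v_j\|^2\ge\tfrac34M\ge\kappa\,\varepsilon^{-d/2}.$$
This proves the theorem for small $\varepsilon$. Since $w\ge1$, it holds for all $\varepsilon<1$ after decreasing $\kappa$. □

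## Appendix 2

### Proof of Lemma 4.1

Let $g_q=\frac1m\mathbf 1-e_q\in H$. These vectors span $H$, and their only linear relation, up to scale, is $\sum_qg_q=0$. Using the isomorphism, define $z_p$ and $v_{j,q}$ in $\mathbb R^l$ by
$$(e_p-e_q)^T\Omega_jz_p=t_j^{pq}\ \ (\text{all } j,\ q\ne p),\qquad\Omega_jv_{j,q}=g_q,\qquad\Omega_iv_{j,q}=0\ \ (i\ne j).$$
Set
$$I^L_p=\{z_p\}\cup\{z_p+Lv_{j,q}:1\le j\le M,\ q\ne p\}.$$
For $q,q'\ne p$ we have $(e_p-e_{q'})^Tg_q\in\{0,1\}$. So the margins of $(\Omega_j,0)$ are attained at the points $z_p$, which proves (1).

For (2), the constraints at $z_p$ and $z_q$ bound $\beta^L_p-\beta^L_q$ independently of $L$. So a subsequence converges to some $(\Omega,\beta)$ with $\|\Omega\|=1$. Dividing the constraints at $z_p+Lv_{j,q}$ by $L$ and passing to the limit gives
$$(e_p-e_{q'})^T\Omega v_{j,q}\ge0\qquad\text{for all }p\ne q,\ q'\ne p.$$
Thus all coordinates of $\Omega v_{j,q}$ other than the $q$-th are equal, and none is smaller than the $q$-th. This means that $\Omega v_{j,q}=y_{j,q}g_q$ with $y_{j,q}\ge0$.

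From $\sum_qv_{j,q}=0$ we get $\sum_qy_{j,q}g_q=0$, so $y_{j,q}=y_j$ does not depend on $q$. The vectors $v_{j,q}$ span $\mathbb R^l$. Hence $\Omega=\sum_jy_j\Omega_j$, and $y\ne0$.

Finally, $\sigma^{pq}(\Omega^L,\beta^L)\le(e_p-e_q)^T(\Omega^Lz_p+\beta^L)$, and the right side tends to $\sum_jy_jt_j^{pq}+\beta_p-\beta_q$. □
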